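# Lower Bounds on the Size of Exact Correlated Equilibria in Compact Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Leyton-Brown [2010] gave a polynomial-time algorithm that finds an exact, rational correlated equilibrium of any game with polynomial type and the polynomial expectation property. With $n$ players and $m\ge2$ actions each, its output uses at most $nm(m-1)+1$ pure strategy profiles. We ask how much smaller the output of any exact algorithm can be. One profile can always be saved. We show that this is optimal whenever $n\ge4$ and $n(m-1)$ is even, by constructing a zero-sum polymatrix game, with integer utilities of polynomial length, in which every correlated equilibrium uses at least $nm(m-1)$ profiles. For $n\ge4$ and $n(m-1)$ odd, our lower bound is smaller by $2(m-1)$. We then allow mixtures of product distributions, where one component suffices over the reals by Nash's theorem. We construct $n$-player games with at most $m$ actions each and small integer utilities in which every rational correlated equilibrium needs $\Omega(\min\{n,\sqrt{nm}\})$ components. Moreover, for $n\ge46k^2$ there is a two-action game in which every correlated equilibrium with at most $k$ components has a marginal probability of algebraic degree $2^{\Omega(n/k^2)}$. All of these lower bounds are unconditional; we do not know whether those for mixtures are tight.

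## 1 Introduction

We study the size of an exact correlated equilibrium (CE) [Aumann, 1974] of a finite game with many players. A CE is a distribution over exponentially many pure strategy profiles. Thus, even when the game has a compact representation, an efficient algorithm must select an equilibrium that is itself compactly representable.

Two output formats have been used for this purpose. The "Ellipsoid Against Hope" algorithm [Papadimitriou & Roughgarden, 2008] returns a mixture of polynomially many product distributions. The variant of Jiang and Leyton-Brown [2010] returns a list of pure strategy profiles with rational probabilities, and guarantees that the result is exact. For $n$ players with $m$ actions each, the list has at most $nm(m-1)+1$ entries, which matches the existence bound of Germano and Lugosi [2007].

This bound uses only the number of incentive constraints. Those constraints are highly structured, however: they are always satisfied by a single product distribution, namely a Nash equilibrium. One might therefore hope that a shorter list always exists. Failing that, one might hope that a few product distributions always suffice to make an equilibrium rational.

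### 1.1 Known bounds on the size of exact CE

The strongest lower bounds on exact support size that we know of are due to Babichenko, Barman and Peretz [2013, Appendix A]. They observed that a two-player game of Nitzan [2005] and Viossat [2008] needs $m^2$ profiles. They also gave a two-action game, made of disjoint two-player games, that needs $n/2$ profiles. These examples treat the two parameters separately, and for two actions they leave a factor of four. Approximate CE can be much sparser. Arieli and Babichenko [2017] gave logarithmic lower bounds for many players, and Soleymani *et al.* [2026] recently obtained tight bounds for two players.

Less is known about mixtures of product distributions. Nash [1951] gave a three-player game whose equilibrium is irrational, so one component does not always suffice for a rational output. Nash equilibria can also have large algebraic degree [Bubelis, 1979; Orzech & Rinard, 2026]. The work closest to ours is that of Stein, Parrilo and Ozdaglar [2010]. They found a symmetric three-player game in which no rational CE is a mixture of *symmetric* product distributions. Jiang and Leyton-Brown avoid this obstacle by using asymmetric components. We know of no earlier lower bound for unrestricted components that grows with the game.

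A separate line of work shows that approximate equilibria with few components can be hard to *find* (e.g., [Foster *et al.*, 2023; Anagnostides *et al.*, 2023]). Such equilibria always exist with rational probabilities, since a Nash equilibrium can be rounded. Our question is whether exact ones exist at all.

### 1.2 Our results

Our first result settles the worst-case support size when $n\ge4$, $m\ge2$ and $n(m-1)$ is even: it is exactly $nm(m-1)$. The upper bound is a simple postprocessing of Jiang and Leyton-Brown's output (Proposition 3.2). The lower bound holds for an explicit zero-sum polymatrix game in which each player has at most three neighbors (Theorem 4.5). Thus, for these parameters, their guarantee can be improved by one profile and no further. For $n\ge4$ and $n(m-1)$ odd, we determine the answer to within $2(m-1)$.

Our second result is that rationality alone can force polynomially many product distributions (Theorem 5.4 and Corollary 5.5). There are compact games with integer utilities of magnitude $O(n)$ in which every rational CE needs

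- $\Omega(\sqrt n)$ components, with two actions per player;
- $\Omega(n)$ components, with at most $n$ actions per player.

The components may be asymmetric, and their probabilities and weights may be arbitrary real numbers. Only the resulting distribution is required to be rational. Allowing algebraic outputs does not remove the difficulty: in a two-action game with $n\ge46k^2$ players, a limit of $k$ components can force algebraic degree $2^{\lfloor n/(46k^2)\rfloor}$. These bounds hold even for coarse correlated equilibria.

The idea behind the second result is to make the game itself charge for asymmetry. We add players who bet on asymmetries among the others. In equilibrium, the other players' departures from an irrational target then define vectors with pairwise nonpositive inner products. A mixture of $k$ product distributions places these vectors in $\mathbb R^k$, where at most $2k$ of them can be nonzero.

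Section 2 fixes notation, and Section 3 reviews and sharpens the upper bound. Sections 4 and 5 prove the two lower bounds. Section 6 lists what remains open.

## 2 Preliminaries

Our notation follows Jiang and Leyton-Brown [2010]. Player $p\in\{1,\dots,n\}$ has action set $S_p$ and receives utility $u^p_s$ at the pure strategy profile $s\in S=\prod_pS_p$. We allow negative utilities, since adding a constant changes no incentives. A representation has *polynomial type* if $n$ and every $|S_p|$ are polynomially bounded in its length. It has the *polynomial expectation property* if expected utilities under product distributions can be evaluated in polynomial time. We call a game *compact* if it is given in a representation with both properties.

For a distribution $x$ on $S$, we write $E$ for expectation over $s\sim x$. The profile $js_{-p}$ is obtained from $s$ by changing $p$'s action to $j$.

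**Definition 2.1.** *A distribution $x$ is a* correlated equilibrium (CE) *if, for every player $p$ and all distinct $i,j\in S_p$,*

$$E\big[\mathbf 1[s_p=i]\,(u^p_s-u^p_{js_{-p}})\big]\ge0. \tag{1}$$

*It is a* coarse correlated equilibrium (CCE) *if, for every player $p$ and every $j\in S_p$,*

$$E\big[u^p_s-u^p_{js_{-p}}\big]\ge0. \tag{2}$$

Summing (1) over $i$ shows that every CE is a CCE. We denote the number of constraints (1) by

$$D=\sum_p|S_p|(|S_p|-1).$$

The *support* of $x$ is the set of profiles with $x_s>0$. We call $x$ *rational* if every $x_s$ is rational.

**Definition 2.2.** *The* rank *of a distribution $x$ is the least $k$ such that $x$ is a convex combination of $k$ product distributions, with real weights and probabilities.*

A pure strategy profile is a product distribution, so the rank is at most the support size. The CE of rank one are the Nash equilibria.

## 3 The Upper Bound

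Jiang and Leyton-Brown run the ellipsoid method on the dual of the linear program for CE, using cuts that correspond to pure strategy profiles. They then solve the primal program restricted to those profiles and return a basic solution. We need only the resulting guarantee.

**Theorem 3.1** ([Jiang & Leyton-Brown, 2010, Theorem 4.5]). *For a compact game with rational utilities, a rational CE with support size at most $D+1$ can be computed in polynomial time.*

The last profile can be removed by the standard argument for basic solutions of matrix games [Shapley & Snow, 1950].

**Proposition 3.2.** *If $D\ge1$, Theorem 3.1 holds with $D$ in place of $D+1$.*

*Proof.* Suppose that the computed CE $x$ has support $T$ with $|T|>D$. Consider vectors $\Delta\in\mathbb Q^T$ whose entries sum to zero and on which the first $D-1$ linear forms in (1) vanish. These are $D$ homogeneous equations in more than $D$ unknowns, so we can compute a nonzero solution in polynomial time. After changing its sign if necessary, the remaining form is nonnegative on $\Delta$.

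Thus $x+\theta\Delta$ satisfies (1) for all $\theta\ge0$. Since $\Delta$ has a negative entry, there is a largest $\theta$ for which $x+\theta\Delta\ge0$. This value gives a rational CE with smaller support. □

## 4 Our Lower Bound for Pure Strategy Profiles

We construct a game whose CE must all agree with one product distribution on a $D$-dimensional space of polynomials. We then choose that distribution so that fewer than $D$ profiles cannot reproduce its expectations. The second step is in the spirit of Babichenko *et al.* [2013], who force marginals that few probabilities cannot generate, and of lower bounds for sample spaces with limited independence [Karloff & Mansour, 1997]. The main task is to make the space of polynomials large enough.

### 4.1 The Interaction Matrix

Fix $n\ge4$ and $m\ge2$, and let $d=m-1$. Set $d_p=d$ for every $p$, except that $d_n=d-1$ if $nd$ is odd. Player $p$ will have actions $0,1,\dots,d_p$, so that $D=\sum_pd_p(d_p+1)$. Let $L=\sum_pd_p$.

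Let $R$ be the $d\times d$ matrix with ones immediately above the diagonal and zeros elsewhere. We define a skew-symmetric $L\times L$ matrix $J$ with blocks $J_{pq}$ of size $d_p\times d_q$. Above the diagonal, set

$$J_{13}=R,\qquad J_{24}=I,\qquad J_{p,p+1}=I\quad(1\le p<n),$$

where the last column of $J_{n-1,n}$ is deleted if $d_n=d-1$. All other blocks on or above the diagonal are zero, and $J_{qp}=-J_{pq}^T$.

**Lemma 4.1.** *The matrix $J$ is nonsingular.*

*Proof.* Suppose $Jz=0$, with blocks $z_1,\dots,z_n$. Put $z_{n+1}=0$, and append a zero coordinate to $z_n$ if $d_n=d-1$. The block equations are

$$z_2=-Rz_3,\qquad z_1=z_3+z_4,\qquad z_4=z_2+R^Tz_1,\qquad z_5=z_2+z_3,$$

together with $z_{p+1}=z_{p-1}$ for $5\le p\le n$. If $d_n=d-1$, the equation for $p=n$ holds only in its first $d-1$ coordinates. It suffices to prove that $z_3=z_4=0$. Substitution gives

$$(R-R^T)z_3=(R^T-I)z_4,\qquad z_5=(I-R)z_3. \tag{3}$$

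If $n$ is even, then $z_5=z_7=\dots=z_{n+1}=0$. Since $I-R$ is invertible, (3) gives $z_3=0$ and then $z_4=0$.

If $n$ is odd, then $z_5=z_n$ and $z_4=z_{n-1}=\lambda e_d$ for a scalar $\lambda$, which is zero if $d$ is even. Write $z_3=(y_1,\dots,y_d)$ and $y_0=0$. As $R^Te_d=0$, the first equation of (3) says that

$$y_{i+1}=y_{i-1}\quad(1\le i<d),\qquad y_{d-1}=\lambda.$$

So the even-indexed $y_i$ vanish and the odd-indexed ones are all equal. If $d$ is even, their common value is $y_{d-1}=\lambda=0$. If $d$ is odd, then $\lambda=y_{d-1}=0$. In that case $y_d$ is the last coordinate of $(I-R)z_3=z_n$, which is the appended zero. In both cases $z_3=z_4=0$. □

**Lemma 4.2.** *Let $Y$ be block diagonal, with blocks $Y_p$ of size $d_p\times d_p$. The polynomial $\xi^TYJ\xi$ in the variables $\xi\in\mathbb R^L$ is zero if and only if $Y$ is a multiple of the identity.*

*Proof.* The polynomial is zero exactly when $YJ$ is skew-symmetric, that is, when

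$$Y_pJ_{pq}=J_{pq}Y_q^T\quad\text{for all }p,q.$$

Multiples of the identity satisfy this condition. Conversely, the pairs $(1,2)$, $(2,3)$ and $(3,4)$ give $Y_1=Y_3=Y_2^T=Y_4^T$. The pair $(2,4)$ shows that this common matrix is symmetric, and the pair $(1,3)$ shows that it commutes with $R$. A matrix commuting with $R$ is upper triangular with constant diagonal. Being symmetric, it equals $\lambda I$. Finally, each $J_{p,p+1}$ has full column rank, so $Y_p=\lambda I$ implies $Y_{p+1}=\lambda I$. □

Let $\Phi$ be the real vector space spanned by the following polynomials in $\xi$:

$$1,\qquad \xi_{p,i},\qquad \xi_{p,i}\,(J\xi)_{p,j}\qquad(1\le p\le n,\ 1\le i,j\le d_p). \tag{4}$$

By Lemma 4.2, the quadratic polynomials in this list satisfy exactly one linear relation, up to scaling. We obtain the following count.

**Corollary 4.3.** $\dim\Phi=1+\sum_pd_p+\big(\sum_pd_p^2-1\big)=D$.

### 4.2 The Support Bound

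---

**Construction 1.** A zero-sum polymatrix game.

1. Number the coordinates of $\mathbb R^L$ by $a=1,\dots,L$. Let $Q=(3D)^D$ and $b_a=a+2La^2$. Let $\pi\in\mathbb R^L$ have $a$th coordinate $Q^{-b_a}$, and write $\pi_p$ for its $p$th block.
2. Encode a profile $s$ by $\xi(s)\in\mathbb R^L$. Its block $\xi_p$ is $0$ if $s_p=0$, and is the unit vector $e_i$ if $s_p=i\ge1$.
3. Give player $p$ the utility
$$u^p_s=\sum_q(\xi_p-\pi_p)^TJ_{pq}(\xi_q-\pi_q).$$

---

By skew-symmetry, each pair of players plays a zero-sum game. Each player has at most three neighbors. Multiplying by $Q^{2b_L}$ makes the utilities integers with $O(L^3D\log D)$ bits. Setting $\pi_{p,0}=1-\sum_{i\ge1}\pi_{p,i}>0$ turns $\pi_p$ into a fully mixed strategy, and these strategies form a rational Nash equilibrium.

In a zero-sum polymatrix game, the marginals of any CCE form a Nash equilibrium [Cai *et al.*, 2016]. The same averaging argument, applied to (1), also determines second moments.

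**Lemma 4.4.** *Every CE of Construction 1 satisfies $E[\phi(\xi(s))]=\phi(\pi)$ for all $\phi\in\Phi$.*

*Proof.* Let $f=J(\xi-\pi)$, and put $f_{p,0}=0$. The block $f_p$ does not depend on $s_p$, so (1) reads

$$E\big[\mathbf 1[s_p=i]\,(f_{p,i}-f_{p,j})\big]\ge0.$$

Multiply by $\pi_{p,j}>0$ and sum over $p$, $i$ and $j$. The left side becomes $E[\sum_pu^p_s]=0$, so every one of these constraints is tight. Comparing each $j$ with $j=0$ yields

$$E\big[\mathbf 1[s_p=i]\,f_{p,j}\big]=0\quad\text{for all }p,i,j. \tag{5}$$

Summing (5) over $i$ gives $J(E[\xi]-\pi)=0$. Hence $E[\xi]=\pi$ by Lemma 4.1. For $i,j\ge1$, equation (5) now says that $E[\xi_{p,i}(J\xi)_{p,j}]=\pi_{p,i}(J\pi)_{p,j}$. This covers all of the polynomials (4). □

**Theorem 4.5.** *Let $n\ge4$ and $m\ge2$. In time polynomial in $n$ and $m$, one can construct a zero-sum polymatrix game with $n$ players, $m$ actions each and integer utilities, in which every CE has support size at least*

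- *$nm(m-1)$, if $n(m-1)$ is even;*
- *$nm(m-1)-2(m-1)$, if $n(m-1)$ is odd.*

*Proof.* We first show that every CE of Construction 1 has support size at least $D$. Suppose that some CE has support $T$ with $|T|<D$. Using Corollary 4.3, choose a basis $\phi_1,\dots,\phi_D$ of $\Phi$ from the list (4). Each $\phi_i$ has coefficients in $\{0,\pm1\}$. Its values at encoded profiles are integers of magnitude at most $3$.

The system $\sum_ic_i\phi_i(\xi(s))=0$, for $s\in T$, has fewer equations than unknowns. By Cramer's rule it has a nonzero integer solution with $|c_i|\le(D-1)!\,3^{D-1}$. Then $\phi=\sum_ic_i\phi_i$ is a nonzero polynomial whose coefficients are integers of magnitude at most $D!\,3^{D-1}<Q$. It vanishes on $T$, so $\phi(\pi)=0$ by Lemma 4.4.

Since the diagonal blocks of $J$ are zero, every monomial of $\phi$ is a product of at most two distinct variables. Its value at $\pi$ is therefore $Q^{-(b_a+b_{a'})}$, where an absent variable has index $0$ and $b_0=0$. We have

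$$b_a+b_{a'}=(a+a')+2L(a^2+a'^2),\qquad 0\le a+a'<2L.$$

The exponent thus determines $a+a'$ and $a^2+a'^2$, and hence the monomial. It follows that $1/Q$ is a root of a nonzero univariate polynomial with the same nonzero coefficients as $\phi$. By the rational root theorem, $Q$ divides its leading coefficient. This is impossible, because that coefficient has magnitude less than $Q$.

If $n(m-1)$ is even, then $D=nm(m-1)$ and we are done. Otherwise player $n$ has $m-1$ actions and $D=nm(m-1)-2(m-1)$. Give her an additional action under which she pays player $n-1$ a constant large enough to make the action strictly dominated. No CE uses this action, so the bound is preserved. □

The same game also settles the corresponding question for CCE.

**Corollary 4.6.** *If $n\ge4$, $m\ge2$ and $n(m-1)$ is even, then every $n$-player $m$-action game has a CCE with support size at most $nm$, and this bound is optimal.*

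*Proof.* There are $nm$ constraints (2), so repeating the step in Proposition 3.2 gives the upper bound.

In Construction 1, constraint (2) reads $E[u^p_s]\ge E[f_{p,j}-\pi_p^Tf_p]$. Weighting by $\pi_{p,j}$ and summing shows that all of these constraints are tight and that $E[u^p_s]=0$. Comparing each $j$ with $j=0$ gives $E[f]=0$. Hence $E[\xi]=\pi$ and $E[\xi_p^Tf_p]=0$.

The conclusion of Lemma 4.4 therefore holds on the span of $1$, the variables, and the $n$ polynomials $\xi_p^T(J\xi)_p$. By Lemma 4.2, this span has dimension $1+n(m-1)+(n-1)=nm$. Its generators obey the same bounds on coefficients and values as before, so the proof of Theorem 4.5 applies. □

## 5 Our Lower Bound for Product Distributions

Construction 1 has a rational CE of rank one, so it does not limit algorithms that output mixtures of product distributions. For these we need a different game.

Our starting point is an observation of Stein *et al.* [2010, Section 5.2]. In their game, the total gain from deviating to the irrational Nash equilibrium is positive under every other symmetric product distribution. We use the same effect in the form

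$$(t-\alpha)(\alpha^2-t^2)=-(t-\alpha)^2(t+\alpha)\le0\qquad(t,\alpha\ge0).$$

Utilities are multilinear, so the three factors on the right must be supplied by three different players. The sign can then be reversed by treating those players differently. Our construction ensures that doing so takes many components.

### 5.1 The Audited Game

Fix integers $k,\ell\ge1$ and $m\ge2$, and let $c=2k+1$. The game has $\ell$ *levels*. Level $a$ contains $c+1$ *workers*, whose actions are $t^a_0,\dots,t^a_c\in\{0,1\}$. We omit the superscript when the level is clear. We also define the constant $t^0_0=1/2$ and the targets

$$\alpha_a=2^{-1/2^a},\qquad\text{so that}\qquad\alpha_0=\tfrac12,\quad\alpha_a^2=\alpha_{a-1}.$$

A *test* at level $a$ is an expression $(t_p-t_q)r$. Here $p$ and $q$ are distinct workers of level $a$, and $r$ is a possibly empty product of actions of workers other than these two. The negative of a test is again a test, with $p$ and $q$ exchanged.

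We add *auditors* who bet on tests. Using bets to control expectations is a familiar device (see, e.g., [Balko *et al.*, 2026, Appendix E]). What matters here is that the two payments triggered by a test cancel when its two workers are compared with a common mixed strategy, even an irrational one.

---

**Construction 2.** For each level $a=1,\dots,\ell$:

1. Form a list $H_a$ of tests. For $1\le p\le c$, include $t_p-t_0$ and, if $a<\ell$, also $(t_p-t_0)t^{a+1}_0$. For $1\le p<q\le c$, include those of the following that are not identically zero:
$$(t_p-t_0)t_q,\qquad(t_p-t_1)t_q,\qquad(t_p-t_1)t_qt_0,$$
$$(t_q-t_0)t_p,\qquad(t_q-t_2)t_1,\qquad(t_q-t_2)t_1t_0.$$
2. Split $H_a$ into as few groups of size at most $\lfloor m/2\rfloor$ as possible. Create one auditor for each group. Her actions are the tests in the group and their negatives.
3. An auditor who chooses $(t_p-t_q)r$ receives its value as her utility. Her choice adds $-9t_pr$ to the utility of worker $p$, and $9t_qr$ to that of worker $q$.
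4. Worker $0$ additionally receives $t_0(t^{a-1}_0-t_1t_2)$.

---

Each list has at most $2c+3c(c-1)\le3c^2$ tests. Since $c\le3k$ and $\lfloor m/2\rfloor\ge m/3$, the number of players in a level is at most

$$(c+1)+(1+9c^2/m)\le5k+81k^2/m. \tag{6}$$

Each utility is an explicit sum of polynomially many terms. A term is a constant times the actions of at most three distinct workers, possibly multiplied by the indicator of one auditor's action. The game is therefore compact. After doubling, its utilities are integers of magnitude $O(n)$, where $n$ is the number of players.

For a distribution $x$, let $\delta_a=\max_{h\in H_a}|E[h]|$.

**Lemma 5.1.** *In every CCE of Construction 2, each level $a$ satisfies*

$$E\big[(t_0-\alpha_a)(t^{a-1}_0-t_1t_2)\big]\ge9\delta_a.$$

*Proof.* The utility of worker $p$ has the form $t_pg_p$, where $g_p$ does not depend on $t_p$. Her two constraints (2) give

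$$E[t_pg_p]\ge\max\{0,E[g_p]\}\ge\alpha_aE[g_p].$$

Thus $E\big[\sum_p(t_p-\alpha_a)g_p\big]\ge0$, where the sum is over the workers of level $a$. An auditor who chooses $(t_p-t_q)r$ contributes

$$-9(t_p-\alpha_a)r+9(t_q-\alpha_a)r=-9(t_p-t_q)r$$

to this sum, which is $-9$ times her own utility. Writing $W$ for the total utility of the level's auditors, we obtain

$$\sum_p(t_p-\alpha_a)g_p=(t_0-\alpha_a)(t^{a-1}_0-t_1t_2)-9W.$$

An auditor can deviate to either sign of any test $h$ in her group, so her expected utility is at least $|E[h]|\ge0$. Hence $E[W]\ge\delta_a$, and the claim follows. □

**Lemma 5.2.** *Consider a CCE and a level $a$, and write $\alpha=\alpha_a$. Suppose that*

$$E\big[(t^a_0-\alpha_a)(t^{a-1}_0-\alpha_{a-1})\big]=0. \tag{7}$$

*Then for all $1\le p<q\le c$,*

$$E\big[(t_p-\alpha)(t_q-\alpha)(t_0+\alpha)\big]\le-\delta_a.$$

*Proof.* Let $\sigma=(t_0-\alpha)(\alpha^2-t_1t_2)$ and $\tau=(t_p-\alpha)(t_q-\alpha)(t_0+\alpha)$. Since $\alpha^2=\alpha_{a-1}$, Lemma 5.1 and (7) give $E[\sigma]\ge9\delta_a$. Expanding both sides verifies the identity

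$$\begin{aligned}\sigma+\tau={}&(t_0-\alpha)\big[(t_p-t_1)t_q+(t_q-t_2)t_1\big]\\&+\alpha\big[(t_p-t_0)t_q+(t_q-t_0)t_p\big]\\&-\alpha^2\big[(t_p-t_0)+(t_q-t_0)\big].\end{aligned}$$

The right side is a linear combination of at most eight tests from $H_a$, with coefficients of magnitude at most one. Therefore $E[\sigma+\tau]\le8\delta_a$, and so $E[\tau]\le-\delta_a$. □

### 5.2 The Rank Bound

So far we have made no assumption about rank. It enters through a classical fact, whose short proof we include.

**Lemma 5.3** ([Rankin, 1955]). *A list of nonzero vectors in $\mathbb R^k$ with pairwise nonpositive inner products has at most $2k$ members.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Project all of the vectors except $v_1$ onto $v_1^\perp$. The projections of $v_p$ and $v_q$ have inner product

$$\langle v_p,v_q\rangle-\langle v_p,v_1\rangle\langle v_q,v_1\rangle/\|v_1\|^2\le0.$$

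At most one projection is zero, since two negative multiples of $v_1$ would have a positive inner product. The list therefore has at most $2+2(k-1)$ members. □

**Theorem 5.4.** *Let $k,\ell\ge1$, $m\ge2$ and $n\ge\ell(5k+81k^2/m)$. There is a compact $n$-player game, with at most $m$ actions per player and integer utilities of magnitude $O(n)$, that has the following property. In every CCE of rank at most $k$, a designated player takes a designated action with probability exactly $2^{-1/2^\ell}$. This number has degree $2^\ell$ over $\mathbb Q$.*

*Proof.* By (6), Construction 2 has at most $n$ players. If necessary, add two-action players who affect no utilities. Let $x=\sum_{j=1}^{k'}w_jx^{(j)}$ be a CCE, where $k'\le k$, every $w_j$ is positive, and every $x^{(j)}$ is a product distribution.

We prove by induction on $a$ that (7) holds at level $a$ and that $E[t^a_0]=\alpha_a$. Equation (7) holds at level $1$ because $t^0_0=\alpha_0$.

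Assume (7) at level $a$, and write $\alpha=\alpha_a$. Let $y_{pj}$ be the probability that worker $p$ of this level plays $1$ under $x^{(j)}$. For $1\le p\le c$, define $v_p\in\mathbb R^{k'}$ by

$$v_p(j)=\sqrt{w_j(y_{0j}+\alpha)}\;(y_{pj}-\alpha).$$

For $p\ne q$, the workers $0$, $p$ and $q$ are distinct, and hence independent under each $x^{(j)}$. Lemma 5.2 therefore gives

$$\langle v_p,v_q\rangle=E\big[(t_p-\alpha)(t_q-\alpha)(t_0+\alpha)\big]\le-\delta_a\le0. \tag{8}$$

There are $c=2k+1$ vectors, so by Lemma 5.3 some $v_p$ is zero. This has two consequences. First, $y_{pj}=\alpha$ for every $j$, because the square roots are positive. Second, (8) forces $\delta_a=0$, so every test in $H_a$ has expectation zero.

The test $t_p-t_0$ now gives $E[t^a_0]=E[t^a_p]=\alpha$. If $a<\ell$, the test $(t_p-t_0)t^{a+1}_0$ gives

$$E[t^a_0t^{a+1}_0]=E[t^a_pt^{a+1}_0]=\alpha E[t^{a+1}_0],$$

where the second equality holds in each component because $y_{pj}=\alpha$. Together with $E[t^a_0]=\alpha$, this yields (7) at level $a+1$ and completes the induction.

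Thus worker $0$ of level $\ell$ plays $1$ with probability $\alpha_\ell$. The reciprocal of this number is a root of $X^{2^\ell}-2$, which is irreducible by Eisenstein's criterion. □

**Corollary 5.5.** *There are compact games with integer utilities of magnitude $O(n)$ as follows.*

1. *For all $n\ge1$ and $m\ge2$, an $n$-player game with at most $m$ actions per player in which every rational CCE, and hence every rational CE, has rank greater than $\min\{n/10,\sqrt{nm}/13\}$.*
2. *For all $k\ge1$ and $n\ge46k^2$, an $n$-player two-action game in which every CCE of rank at most $k$ has a marginal probability of degree $2^{\lfloor n/(46k^2)\rfloor}$ over $\mathbb Q$.*

*Proof.* For the first part, let $k$ be the floor of the stated minimum. There is nothing to prove if $k=0$. Otherwise $5k\le n/2$ and $81k^2/m\le n/2$, so Theorem 5.4 applies with $\ell=1$. A rational distribution cannot have the marginal $1/\sqrt2$.

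For the second part, take $m=2$ and $\ell=\lfloor n/(46k^2)\rfloor$, and note that $5k+81k^2/2\le46k^2$. □

These bounds concern existence, so they apply to algorithms with unlimited time and full knowledge of the game. In particular, consider any method that generates one product distribution per iteration and returns a rational exact CE as a mixture of them. It needs $\Omega(\min\{n,\sqrt{nm}\})$ iterations on the games of Corollary 5.5, however it breaks symmetry or handles numerical precision.

## 6 Conclusion

We have bounded how far the output of Jiang and Leyton-Brown's algorithm can be compressed. For $n\ge4$, $m\ge2$ and $n(m-1)$ even, the optimal guarantee for lists of pure strategy profiles is exactly one less than theirs. Mixtures of product distributions can be far shorter in particular games. In the worst case, however, a rational output still needs polynomially many components. The obstruction that Stein, Parrilo and Ozdaglar found for symmetric components thus persists, in quantitative form, when symmetry is dropped.

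Several gaps remain. Theorem 4.5 does not cover three players, leaves an additive gap of $2(m-1)$ when $n(m-1)$ is odd, and uses utilities with polynomially many bits. Our rank bound does not match the upper bound. For two-action games, the worst-case minimum rank of a rational CE lies between $\Omega(\sqrt n)$ and $2n$. For a fixed number of players, we do not know whether it must grow with the number of actions.
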